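\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\cF}{\mathbb{F}}
\newcommand{\cG}{\mathbb{G}}
\newcommand{\cM}{\mathbb{M}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sw}{sw}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Lower bounds for representations of the\\ convex extensions of a closure system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extension of a finite closure system has the same ground set and contains it as a sublattice. Ennaoui, Maafa and Nourine showed that the largest extension needs no more implications than the given system, and that its meet-irreducible sets can be computed from the given ones in output-polynomial time. We show that these results do not carry over to convex extensions, that is, extensions that are convex geometries.

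First, we construct join-semidistributive closure systems on $n$ elements, with implicational bases of size $O(n)$, all of whose convex extensions need $2^{\Omega(n)}$ implications. For a variant with $O(n)$ implications, such a bound holds for every convex geometry on at most $n+n/25$ points that contains the system as a sublattice.

Second, we study the largest convex extension of an acyclic convex geometry with one unitary implication. It may need $2^{n-o(n)}$ implications when the input has a base of polynomial size. Unless $\mathrm{P}=\mathrm{NP}$, its meet-irreducible sets cannot be computed from those of the input in output-polynomial time.
\end{abstract}

\paragraph{Keywords} Closure system, Convex geometry, Join-semidistributive lattice, Implicational base, Largest extension, Lower bound.

\section{Introduction}

To extend a closure system $\cF$ on a finite set is to add closed sets to it while keeping the joins of the old ones. Among the extensions there is a largest one, $\cF_{max}$, and it is atomistic \cite{AN,GR,Nation}. Ennaoui, Maafa and Nourine \cite{EMN} proved that $\cF_{max}$ behaves well in the two usual representations. An implicational base of $\cF$ can be turned into a base of $\cF_{max}$ with no more implications, and the meet-irreducible sets of $\cF_{max}$ can be obtained from those of $\cF$ in time polynomial in the input and the output.

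The interest in extensions comes from convex geometries. Adaricheva, Gorbunov and Tumanov \cite{AGT} proved that every finite join-semidistributive lattice is a sublattice of a finite atomistic convex geometry. Adaricheva and Nation \cite{AN} gave another embedding, and showed that a convex geometry $\cF$ has a largest extension $\cF_{cg}$ among convex geometries. Yoshikawa, Hirai and Makino \cite{YHM} asked how to handle this object efficiently, and their question motivated \cite{EMN}. However, $\cF_{max}$ need not be a convex geometry even when $\cF$ is one. It is therefore natural to ask whether the results of \cite{EMN} can be improved so that the extension is a convex geometry.

Our main contribution is a negative answer for implicational bases, whichever convex geometry is chosen. For infinitely many $n$, we construct a join-semidistributive closure system on $n$ elements, with a base of size $O(n)$, such that every convex geometry extending it needs at least $2^{(n-1)/15}$ implications (Theorem~\ref{thm:main}). This is optimal up to the constant in the exponent. An extension of this system can thus have any two of the following properties, but not all three: it is atomistic, it is join-semidistributive, it has a small base.

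The construction has two variants. The first has at most $2n$ implications, and every convex geometry on $n+r$ points, $r\le n/24$, that contains it as a sublattice needs at least $2^{n/24-r}$ implications. Some limit on $r$ is necessary for this example, since $n/12$ additional points bring the number down to $O(n)$. In the second variant all premises have at most two elements, and the bound is $2^{\sqrt n/4}$ for $r<\sqrt n/4$.

We then turn to $\cF_{cg}$, for an acyclic convex geometry $\cF$ with a single unitary implication. In this case the algorithm of \cite{EMN} reaches $\cF_{max}$ in one step. We show that $\cF_{cg}$ may need $2^{n-o(n)}$ implications although $\cF$ has a base of polynomial size (Theorem~\ref{thm:base}). We also show that its meet-irreducible sets cannot be computed from those of $\cF$ in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:meet}). These bounds concern the two representations studied in \cite{EMN}. They do not apply to the representation of \cite{YHM}, which describes a convex geometry as the largest one inside a given closure system.

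Some earlier work is close to ours. The rules of \cite{YHM} are known not to form an implicational base in general. Lifschitz and Razborov \cite{LR} proved a conditional lower bound of a similar kind, for translating logic programs into formulas without new atoms. In both settings the family to be represented is fixed, whereas Theorem~\ref{thm:main} has to cover every choice of extension. Babin \cite{Babin} ruled out output-polynomial enumeration of the meet-irreducible sets of an acyclic convex geometry unless $\mathrm{P}=\mathrm{NP}$, with an implicational base as input. Our construction uses a cycle of implications with two alternatives at each step, which Bichoupan \cite{Bichoupan} used to show that recognizing convex geometries is coNP-complete. Other borrowed techniques are credited where they are used.

\section{Preliminaries}

All sets are finite, and $[k]=\{1,\dots,k\}$. The facts in this section are known or routine; see \cite{AGT,AN,EJ,EMN}. We include short proofs of the forms that we need.

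\paragraph{Closure system} A closure system on $S$ is a family $\cF$ of subsets of $S$, called closed sets, that contains $S$ and is stable under intersection. We write $\Phi(X)$ for the least closed set containing $X$. The family $\cF$ is a lattice with meet $F\cap F'$ and join $F\vee F'=\Phi(F\cup F')$. We call it \emph{atomistic} if $\emptyset$ and all singletons are closed, and \emph{standard} if $\Phi_*(x)=\Phi(x)\setminus\{x\}$ is closed for all $x\in S$. In a standard system $\emptyset$ is closed and the sets $\Phi(x)$ are distinct.

\paragraph{Implicational base} A set $X$ satisfies the implication $L\to R$ if $L\not\subseteq X$ or $R\subseteq X$. The implication is \emph{unitary} if $|L|=1$. A set $\Sigma$ of implications is a base of $\cF$ if the closed sets are exactly the sets satisfying $\Sigma$. In that case $\Phi(X)$ is obtained from $X$ by forward chaining, that is, by repeatedly adding the conclusion of a violated implication. The \emph{size} of $\Sigma$ is the sum of the numbers $|L|+|R|$. We say that $\cF$ \emph{needs} $N$ implications if all its bases have at least $N$ implications.

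\paragraph{Meet-irreducible sets} A closed set other than $S$ is meet-irreducible if it is not the intersection of two larger closed sets. An algorithm listing such sets is \emph{output-polynomial} if its running time is polynomial in the total size of its input and output.

\paragraph{Covering relation} For closed sets we write $B\prec C$ if $B\subsetneq C$ and no closed set lies strictly between them. Given a base $\Sigma$, the \emph{digraph of the cover} has vertex set $C\setminus B$. It has an arc from $x$ to $x'\neq x$ whenever some $L\to R$ in $\Sigma$ has $x\in L\subseteq C$ and $x'\in R$.

\begin{lemma}\label{lem:strong}
The digraph of a cover is strongly connected.
\end{lemma}
\begin{proof}
For $x\in C\setminus B$, forward chaining from $B\cup\{x\}$ gives $C$. As $B$ is closed, each implication that adds an element has in its premise an element of $C\setminus B$ obtained earlier. So every vertex can be reached from $x$.
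\end{proof}

\paragraph{Convex geometry} A closure system is a \emph{convex geometry} if $\emptyset$ is closed and $|C\setminus B|=1$ for every cover $B\prec C$. This is equivalent to the definition by the anti-exchange axiom \cite{EJ}. A base is \emph{acyclic} if $S$ can be ordered so that each premise precedes its conclusion. By Lemma~\ref{lem:strong}, an acyclic base with nonempty premises defines a convex geometry, which is called acyclic as well.

A closure system is \emph{join-semidistributive} if, for closed sets, $F\vee F_1=F\vee F_2$ implies $F\vee F_1=F\vee(F_1\cap F_2)$.

\begin{lemma}\label{lem:sd}
A closure system is join-semidistributive if and only if for every cover $B\prec C$ there is $x\in C\setminus B$ such that $x\in\Phi(x')$ for all $x'\in C\setminus B$.
\end{lemma}
\begin{proof}
Assume join-semidistributivity and choose $x\in C\setminus B$ with $\Phi(x)$ minimal. For $x'\in C\setminus B$ we have $B\vee\Phi(x)=B\vee\Phi(x')=C$. Hence $\Phi(x)\cap\Phi(x')$ contains some $x''\notin B$, and minimality gives $\Phi(x)=\Phi(x'')\subseteq\Phi(x')$.

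Conversely, assume the condition on covers, and suppose that $F\vee F_1=F\vee F_2=C$ and $F\vee(F_1\cap F_2)\subseteq B\prec C$. Neither $F_1$ nor $F_2$ is contained in $B$. So both contain $x$, and $x\in B$, a contradiction.
\end{proof}

In particular, convex geometries are join-semidistributive, and atomistic join-semidistributive systems are convex geometries. A convex geometry is also standard, since a lower cover of $\Phi(x)$ must be $\Phi_*(x)$.

\paragraph{Extensions} An \emph{extension} of $\cF$ is a closure system on $S$ having $\cF$ as a sublattice. It is a \emph{convex extension} if it is a convex geometry. For $X\subseteq S$, let $X^\circ=\{x\mid\Phi(x)\subseteq X\}$. This is the union of the closed sets contained in $X$.

\begin{lemma}\label{lem:ext}
Let $\cF$ be a standard closure system with base $\Sigma$.
\begin{enumerate}
\item The largest extension of $\cF$ is $\cF_{max}=\{X\subseteq S\mid X^\circ\in\cF\}$. The implications $\bigcup_{x\in L}\Phi(x)\to\Phi(L)$, for $L\to R$ in $\Sigma$, form a base of it.
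\item Let $\cF_{cg}$ consist of the sets that can be reached from $S$ by deleting one element at a time without leaving $\cF_{max}$. If $\cF$ is join-semidistributive, then $\cF_{cg}$ is its largest convex extension, and is atomistic.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $X$ belongs to an extension, it contains the join of the members of $\cF$ that it contains, so $X^\circ\in\cF$. Conversely, the stated family contains $\cF$, and it is a closure system because $(X\cap X')^\circ=X^\circ\cap X'^\circ$. If a member $X$ contains $F,F'\in\cF$, then $F\vee F'\subseteq X^\circ\subseteq X$, so joins are preserved. Finally, $X$ satisfies the stated implications exactly when $X^\circ$ satisfies $\Sigma$.

2. By \cite[Theorem 1.1]{YHM}, the complements of the sets reachable in this way in any closure system form an antimatroid. Thus $\cF_{cg}$ is a convex geometry if it contains $\emptyset$. It clearly contains every convex extension. Let $B\prec C$ in $\cF$ and take $x$ as in Lemma~\ref{lem:sd}. Every $X$ with $B\subseteq X\subseteq C\setminus\{x\}$ has $X^\circ=B$, so $B$ can be reached from $C$. Hence $\cF\subseteq\cF_{cg}\subseteq\cF_{max}$, and $\cF_{cg}$ is a convex extension.

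For any $x\in S$, add $x$ to the members of a maximal chain of $\cF_{cg}$ from $\Phi_*(x)$ to $\emptyset$. Since $(X\cup\{x\})^\circ=X^\circ$ for $X\subsetneq\Phi_*(x)$, this shows that $\{x\}$ can be reached from $\Phi(x)$.
\end{proof}

\paragraph{Additional points} We shall also allow the ground set to grow.

\begin{definition}
A \textbf{convex host} of a standard closure system $\cF$ is a convex geometry $\cG$ on a set $P$, together with a lattice embedding $e\colon\cF\to\cG$.
\end{definition}

Let $\Psi$ be the closure operator of $\cG$. Since $e$ preserves intersections, for each $X\subseteq e(S)$ there is a least $\lambda(X)\in\cF$ with $X\subseteq e(\lambda(X))$. We call it the \emph{label} of $X$. For $F\in\cF$ we have
\begin{equation}\label{eq:label}
X\subseteq e(F)\iff\lambda(X)\subseteq F,\qquad
\lambda(X)=\Phi\Big(\bigcup_{p\in X}\lambda(p)\Big),\qquad
\Psi(X)\subseteq e(\lambda(X)).
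\end{equation}
For each $x\in S$ choose a point of $e(\Phi(x))\setminus e(\Phi_*(x))$. Its label is $\Phi(x)$, so these points are distinct, and we identify each of them with its $x$. Then $S\subseteq P$ and $e(F)\cap S=F$ for all $F\in\cF$. The points of $P\setminus S$ are called \emph{additional}. A convex extension is a convex host with no additional point.

\section{A family of join-semidistributive closure systems}

The starting observation is that a convex extension may be forced to give up one of two non-unitary implications.

\begin{example}\label{ex}
Let $\Sigma=\{u\to z,\ v\to z,\ ua\to v,\ vb\to u,\ abz\to u\}$. Then $\{a,b\}\prec\{a,b,z,u,v\}$. No extension contains $\{a,b,z\}$, because the join of $\{a,b\}$ and $\{z\}$ must be preserved. So a convex extension contains $\{a,b,u\}$ or $\{a,b,v\}$, and one of $ua\to v$ and $vb\to u$ fails in it.
\end{example}

We take many blocks of this kind and connect them so that the lost implications together have a consequence that cannot be lost. The extension will be able to derive this consequence only by implications with long premises, and exponentially many of these will be needed.

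Let $g,\ell,m\ge1$, and let $\cH$ be a nonempty antichain of nonempty subsets of $[g]$. The ground set $S$ consists of $y_0$ and the elements
\[
z_i,\ u_{i,j},\ d_{i,j},\ a_{i,j}^\epsilon,\ y_t,\ b_t^\epsilon
\qquad(i\in[g],\ j\in[2\ell],\ t\in[m],\ \epsilon\in\{0,1\}).
\]
We put $u_{i,0}=u_{i,2\ell}$. The closure system $\cF(g,\cH,\ell,m)$ is defined by the following base $\Sigma$.
\begin{align}
&u_{i,j}\to z_i,\tag{R1}\\
&u_{i,j-1}\,a_{i,j}^\epsilon\to u_{i,j},\tag{R2}\\
&a_{i,1}^\epsilon\to d_{i,1},\qquad d_{i,j-1}\,a_{i,j}^\epsilon\to d_{i,j}\quad(j\ge2),\tag{R3}\\
&d_{i,2\ell}\,z_i\to u_{i,2\ell},\qquad d_{i,2\ell}\to y_0,\tag{R4}\\
&\{u_{i,\ell},u_{i,2\ell}\mid i\in I\}\to y_0\quad(I\in\cH),\tag{R5}\\
&y_{t-1}\,b_t^\epsilon\to y_t,\qquad y_m\to z_1\cdots z_g.\tag{R6}
\end{align}
Counting gives
\begin{equation}\label{eq:count}
n=|S|=(8\ell+1)g+3m+1,\qquad|\Sigma|=(10\ell+2)g+|\cH|+2m+1.
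\end{equation}
We write $U_i=\{u_{i,1},\dots,u_{i,2\ell}\}$, $W_i=U_i\cup\{z_i\}$, $W_J=\bigcup_{i\in J}W_i$ and $Y=\{y_0,\dots,y_m\}$. The elements $a_{i,j}^\epsilon$ and $b_t^\epsilon$ are called \emph{switches}. They come in pairs, one for each value of $\epsilon$, and they occur in no conclusion.

The implications (R2) go round the cycle $U_i$, and (R3) detects that every step of this cycle is switched on. The implications (R6) form a long path from $y_0$ back to the elements $z_i$.

\begin{proposition}\label{prop:sd}
The closure system $\cF(g,\cH,\ell,m)$ is standard and join-semidistributive.
\end{proposition}
\begin{proof}
The nonempty sets $\Phi_*(x)$ are $\{z_i\}$, $\{d_{i,1}\}$, $\{y_0\}$ and $\{z_1,\dots,z_g\}$. They are closed, so the system is standard.

We check the condition of Lemma~\ref{lem:sd}. Let $B\prec C$ and $Z=C\setminus B$, with $|Z|\ge2$. By Lemma~\ref{lem:strong}, each element of $Z$ lies on a directed cycle of the digraph of the cover. Hence $Z$ contains no switch and, by induction on $j$, no $d_{i,j}$.

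Suppose that $y_0\in Z$. By (R4), no $d_{i,2\ell}$ is in $B$, so none is in $C$. Then no arc leaves any $z_i$, and no directed cycle passes through $y_0$. This is a contradiction. So $y_0\notin Z$, and by induction on $t$ the set $Z$ is disjoint from $Y$.

The remaining arcs stay inside the sets $W_i$, so $Z\subseteq W_i$ for some $i$. If $z_i\in Z$, then $x=z_i$ is the required element, by (R1). Otherwise $z_i\in B$ and all arcs come from (R2). A directed cycle then passes through all of $U_i$, so $B$ contains $a_{i,j}^0$ or $a_{i,j}^1$ for every $j$. Now (R3) and (R4) give $u_{i,2\ell}\in B$, a contradiction.
\end{proof}

\section{Implicational bases of convex extensions}

Consider a convex host of $\cF(g,\cH,\ell,m)$. The \emph{support} of a point $p\in e(S)$ is $\supp(p)=\{i\mid z_i\in\lambda(p)\}$. For $I\in\cH$, an index $i\in I$ is \emph{free in $I$} if no additional point $p\in e(S)$ satisfies $i\in\supp(p)\subseteq I$. In a convex extension every index of $I$ is free, $e$ is the inclusion map and $\lambda=\Phi$. The reader may keep this case in mind at first.

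\begin{theorem}\label{thm:free}
Let $\cG$ be a convex host of $\cF(g,\cH,\ell,m)$. Suppose that some $I\in\cH$ has at least $k\ge1$ free indices, and that $m\ge2k\ell^2$. Then $\cG$ needs $2^{k\ell}$ implications.
\end{theorem}
\begin{proof}
Let $K\subseteq I$ be a set of $k$ free indices. Suppose that $\cG$ has a base $\Gamma$ with $|\Gamma|<2^{k\ell}$. For $X\subseteq e(S)$, let $\sw(X)$ be the set of switches in $\lambda(X)$. Since switches occur in no conclusion of $\Sigma$, we have $\sw(X)=\bigcup_{p\in X}\sw(p)$.

\medskip
\noindent\emph{Step 1: removing the long premises.} We use a random restriction, as in size lower bounds for resolution \cite{BP}. Form a set $\alpha$ by choosing one switch from each pair, uniformly and independently. A given set of at least $k\ell$ switches is contained in $\alpha$ with probability at most $2^{-k\ell}$. So we can fix $\alpha$ such that no premise $L\subseteq e(S)$ of $\Gamma$ has both $\sw(L)\subseteq\alpha$ and $|\sw(L)|\ge k\ell$. Let
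\[
T=\{p\in e(S)\mid\supp(p)\subseteq I,\ \lambda(p)\cap Y=\emptyset,\ \sw(p)\subseteq\alpha\}.
\]
Then
\begin{equation}\label{eq:short}
|\sw(L)|<k\ell\quad\text{for every premise $L\subseteq T$ of $\Gamma$.}
\end{equation}

Let $i\in K$. If the label of $p\in T$ meets $W_i$, then it contains $z_i$. As $i$ is free, $p$ belongs to $S$, and so to $W_i\cup\{y_m\}$. Since $y_m\notin T$, we obtain
\begin{equation}\label{eq:free1}
\lambda(p)\cap W_i=\emptyset\quad\text{for all }p\in T\setminus W_i.
\end{equation}
A point whose label is a nonempty subset of $W_i$ lies in $T$, and hence in $W_i$. Therefore
\begin{equation}\label{eq:free2}
e(\Phi(x))=e(\emptyset)\cup\Phi(x)\quad\text{for all }x\in W_i.
\end{equation}

\medskip
\noindent\emph{Step 2: breaking the cycles.} We claim that for each $i\in K$ there is $v_i\in U_i$ such that, for every $L\to R$ in $\Gamma$,
\begin{equation}\label{eq:sink}
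L\subseteq T\ \text{ and }\ L\cap W_i\subseteq\{v_i\}\quad\Longrightarrow\quad R\cap W_i\subseteq\{v_i\}.
\end{equation}
Suppose that this fails for $i$. For every $u\in U_i$ choose $L_u\to R_u$ in $\Gamma$ with $L_u\subseteq T$, $L_u\cap W_i\subseteq\{u\}$ and $R_u\cap W_i\not\subseteq\{u\}$. By \eqref{eq:short}, the $2\ell$ sets $\sw(L_u)$ contain fewer than $2k\ell^2\le m$ switches in total. So for some $t\in[m]$ none of them contains $b_t^0$ or $b_t^1$. Let
\[
M=S\setminus\big(W_i\cup\{b_t^0,b_t^1,y_t,\dots,y_m\}\big).
\]
Every implication of $\Sigma$ whose conclusion meets $S\setminus M$ has a premise meeting $S\setminus M$, so $M$ is closed. By \eqref{eq:free1}, the definition of $T$ and the choice of $t$, we have $L_u\setminus\{u\}\subseteq e(M)$ for all $u\in U_i$.

The set $e(M)$ is disjoint from $W_i$, and a maximal chain of $\cG$ from $e(M)$ to $P$ adds one point at a time. Hence some $G\in\cG$ contains $e(M)$ and exactly one element $x$ of $W_i$. There are two cases.
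\begin{itemize}
\item $x=z_i$. By \eqref{eq:free2}, $G$ contains $e(\{z_i\})$, and hence $e(M\vee\{z_i\})$. As $d_{i,2\ell}\in M$, (R4) gives $u_{i,2\ell}\in G$.
\item $x=u\in U_i$. Then $L_u\subseteq G$, so $R_u\subseteq G$.
\end{itemize}
In both cases $G$ contains a second element of $W_i$. This proves the claim.

\medskip
\noindent\emph{Step 3: a consequence that cannot be lost.} Write $v_i=u_{i,j_i}$ with $j_i\in[2\ell]$. Let $A$ consist of all switches $b_t^\epsilon\in\alpha$, and of the switches $a_{i,j}^\epsilon\in\alpha$ with $i\in K$ and $j\ne j_i$. The set $\Phi(A)$ consists of $A$ and the elements $d_{i,j}$ with $i\in K$ and $j<j_i$. In particular, it contains no $d_{i,2\ell}$. Since $\cH$ is an antichain, no member of $\cH$ is contained in $I\setminus K$. So $F_0=\Phi(A)\cup W_{I\setminus K}$ is closed. Let
\[
G_0=\Psi\big(e(F_0)\cup\{v_i\mid i\in K\}\big).
\]
We show that $y_0\in G_0$.

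The sets $Z_K=\{z_i\mid i\in K\}$ and $\{y_0\}$ belong to $\cF$. By (R6), $F_0\vee\{y_0\}$ contains $Z_K$, and so $G_0\vee e(\{y_0\})$ contains $e(Z_K)$. In the other direction, \eqref{eq:free2} shows that $G_0\vee e(Z_K)$ contains $e(\Phi(v_i))$ for all $i\in K$. It therefore contains $e(F_1)$, where $F_1=\Phi(F_0\cup\{v_i\mid i\in K\})$. The switches of $A$ let (R2) produce all of $U_i$ from $v_i$. Hence $W_I\subseteq F_1$, and $y_0\in F_1$ by (R5). We conclude that
\[
G_0\vee e(\{y_0\})=G_0\vee e(Z_K).
\]
Since $\cG$ is join-semidistributive, both sides equal $G_0\vee e(\emptyset)=G_0$. So $y_0\in G_0$.

\medskip
\noindent\emph{Step 4: $\Gamma$ does not derive this consequence.} Let $D=\Phi(A)\cup W_I$. This set satisfies all implications of $\Sigma$ except the implication (R5) for $I$. Let
\[
Q=\{p\in e(S)\mid\lambda(p)\subseteq D\}\setminus\bigcup_{i\in K}\big(W_i\setminus\{v_i\}\big).
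\]
Then $e(F_0)\cup\{v_i\mid i\in K\}\subseteq Q\subseteq T$ and $y_0\notin Q$. We prove that $Q$ satisfies $\Gamma$. This gives $G_0\subseteq Q$ and contradicts Step 3.

Let $L\to R$ be in $\Gamma$ with $L\subseteq Q$, and let $X=\bigcup_{p\in L}\lambda(p)\subseteq D$. By \eqref{eq:short}, there is $i\in K$ such that $X$ contains fewer than $\ell$ of the switches $a_{i,j}^\epsilon$. By \eqref{eq:free1} and the definition of $Q$, we have $X\cap U_i\subseteq\{v_i\}$.

Apply forward chaining with $\Sigma$ to $X$. Until (R5) for $I$ is applied, we stay in $D$. As $d_{i,2\ell}\notin D$, elements of $U_i$ are then produced only by (R2). So we hold at most $\ell$ consecutive elements of the cycle $U_i$, and these cannot include both $u_{i,\ell}$ and $u_{i,2\ell}$. Thus (R5) for $I$ is never applied, and $\lambda(L)=\Phi(X)\subseteq D$.

By \eqref{eq:label}, $R\subseteq\Psi(L)\subseteq e(\lambda(L))$, so every point of $R$ has its label in $D$. Moreover, \eqref{eq:sink} applies to $L\to R$ for every index in $K$. Hence $R\subseteq Q$.
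\end{proof}

Three choices of the parameters give the main result.

\begin{theorem}\label{thm:main}
For each of the following statements there are, for infinitely many $n$, standard join-semidistributive closure systems on $n$ elements that satisfy it.
\begin{enumerate}
\item The system has a base of size $O(n)$, and every convex extension needs $2^{(n-1)/15}$ implications.
\item The system has a base with at most $2n$ implications, and every convex host with $r\le n/24$ additional points needs $2^{n/24-r}$ implications.
\item The system has a base of size $O(n)$ whose premises have at most two elements, and every convex host with fewer than $\sqrt n/4$ additional points needs $2^{\sqrt n/4}$ implications.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Proposition~\ref{prop:sd}, Theorem~\ref{thm:free} and the counts \eqref{eq:count}.

1. Take $\ell=1$, $\cH=\{[g]\}$ and $m=2g$. Then $n=15g+1$, the base has size $O(n)$, and we can take $k=g$.

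2. Let $s\ge1$ and $h=2^{s-1}$. Take $\ell=1$, $g=2h-1$ and $m=2h$. Identify $[g]$ with the nonzero vectors of $\mathrm{GF}(2)^s$, and let $\cH$ consist of the sets $I_c=\{x\mid c\cdot x=1\}$ for $c\neq0$. These are $g$ distinct sets of size $h$. We get $n=24h-8$ and $|\Sigma|=30h-12\le2n$.

Let $J$ be a nonempty set of rank $\rho$ that is contained in some $I_c$. Then $|J|\le2^{\rho-1}$, and exactly $2^{s-\rho}$ members of $\cH$ contain $J$. So each additional point $p$ gives at most $h$ pairs $(i,I)$ with $I\in\cH$ and $i\in\supp(p)\subseteq I$. Some $I\in\cH$ therefore has at most $rh/g\le r$ indices that are not free. We can take $k=h-r$, which is greater than $n/24-r\ge0$.

3. Take $g=\ell$, $\cH=\{\{1\},\dots,\{g\}\}$ and $m=2\ell^2$. All premises have at most two elements, the base has size $O(n)$, and $n=14\ell^2+\ell+1\le16\ell^2$. With fewer than $\sqrt n/4\le g$ additional points, some $\{i\}$ is the support of none of them. We can take $k=1$, and $2^\ell\ge2^{\sqrt n/4}$.
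\end{proof}

By Lemma~\ref{lem:ext} a convex extension exists, and it has a base with at most $2^n$ implications. So the first statement is optimal up to the constant in the exponent. Lemmas~\ref{lem:sd} and~\ref{lem:ext} also give the following consequence.

\begin{corollary}
The systems of Theorem~\ref{thm:main}(1) have an atomistic extension with $O(n)$ implications. They also have atomistic join-semidistributive extensions, but each of these needs $2^{(n-1)/15}$ implications.
\end{corollary}

The systems of Theorem~\ref{thm:main}(2) have $g\le n/12$. The next proposition shows that, for these systems, the permitted number of additional points has the right order.

\begin{proposition}\label{prop:upper}
The system $\cF(g,\cH,1,m)$ has a convex host with $g$ additional points and a base of $O(n+|\cH|)$ implications.
\end{proposition}
\begin{proof}
Add points $p_1,\dots,p_g$. Let $\Gamma$ consist of (R3), (R4), (R6) and
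\[
z_i\,u_{i,j-1}\,a_{i,j}^\epsilon\to u_{i,j},\qquad
u_{i,j-1}\,a_{i,j}^\epsilon\to p_i,\qquad
U_i\to p_i,\qquad
\{p_i\mid i\in I\}\to y_0\quad(I\in\cH).
\]
For $F\in\cF$, the set $e(F)=F\cup\{p_i\mid U_i\subseteq F\}$ satisfies $\Gamma$. The map $e$ is injective and preserves intersections. Let $G$ be the closure of $e(F)\cup e(F')$ under $\Gamma$, so that $G\subseteq e(F\vee F')$. Every implication of $\Gamma$ that concludes $u_{i,j}$ has $z_i$ in its premise. Thus $G$ satisfies (R1), and then also (R2) and (R5). Hence $G$ contains $F\vee F'$, and so $G=e(F\vee F')$.

It remains to show that $\Gamma$ defines a convex geometry. The empty set is closed. Suppose that $B\prec C$ and that $Z=C\setminus B$ has at least two elements. As in Proposition~\ref{prop:sd}, $Z$ contains no switch and no $d_{i,j}$.

If $y_0\in Z$, then $C$ contains no $d_{i,2}$, and Lemma~\ref{lem:strong} gives some $p_i\in Z$. Consider the first element of $U_i\cup\{p_i\}$ added by forward chaining from $B\cup\{y_0\}$. The implication that adds it shows that $B$ contains $U_i$ or some $\{u_{i,j-1},a_{i,j}^\epsilon\}$. So $p_i\in B$, a contradiction.

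If $y_0\notin Z$, then Lemma~\ref{lem:strong} excludes all $y_t$, $z_i$ and $p_i$ from $Z$. So $Z=U_i$ for some $i$, and $B$ contains $z_i$ and a switch $a_{i,j}^\epsilon$ for each $j\in\{1,2\}$. Then $u_{i,2}\in B$ by (R3) and (R4), again a contradiction.
\end{proof}

\section{Implicational base of the largest convex extension}

A convex geometry is a convex extension of itself, so Theorem~\ref{thm:main} has no analogue for such inputs. Its largest convex extension can nevertheless be hard to represent. In this section and the next, $\cF$ is a convex geometry with two elements $x\ne q$ such that $\Phi(x)=\{x,q\}$ and all singletons other than $\{x\}$ are closed. Lemma~\ref{lem:ext} gives
\begin{equation}\label{eq:onestep}
\cF_{max}=\cF\cup\{F\cup\{x\}\mid F\in\cF,\ q\notin F\},
\end{equation}
which is one step of the construction in \cite[Theorem 2]{EMN}. Call $E\in\cF$ an \emph{exit} if $q\notin E$ and $E\cup\{x,q\}\in\cF$.

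\begin{lemma}\label{lem:exit}
Let $F\in\cF$ with $q\notin F$. Then $F\cup\{x\}\in\cF_{cg}$ if and only if $F$ is contained in an exit.
\end{lemma}
\begin{proof}
Suppose that $F\cup\{x\}\in\cF_{cg}$ and follow a maximal chain of $\cF_{cg}$ from it to $S$. By \eqref{eq:onestep}, the last member without $q$ has the form $E\cup\{x\}$ with $F\subseteq E\in\cF$, and the next member $E\cup\{x,q\}$ is in $\cF$.

Conversely, let $E\supseteq F$ be an exit. Add $x$ to the members of a maximal chain of $\cF$ from $F$ to $E$, and continue with a maximal chain of $\cF$ from $E\cup\{x,q\}$ to $S$. The resulting chain lies in $\cF_{max}$ and adds one element at a time.
\end{proof}

\begin{theorem}\label{thm:base}
For infinitely many $n$, there is a convex geometry on $n$ elements that has an acyclic base of polynomial size with one unitary implication, and whose largest convex extension needs $2^{n-o(n)}$ implications.
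\end{theorem}
\begin{proof}
Let $k\ge2$ and $b=\lceil\log_2k\rceil$. The ground set consists of $x,q,t_1,\dots,t_k$ and disjoint sets $V_1,\dots,V_k$ of size $2b$, so $n=k(2b+1)+2$. Take the implications
\[
x\to q,\qquad t_1\cdots t_k\to q,\qquad\{x\}\cup A\to t_i\quad(i\in[k],\ A\subseteq V_i,\ |A|=b).
\]
This base is acyclic and has at most $4k^3+2$ implications.

Let $A\subseteq V_1\cup\dots\cup V_k$; such a set is closed. If $|A\cap V_i|<b$ for some $i$, then $A\cup\{t_j\mid j\neq i\}$ is an exit. Otherwise an exit containing $A$ would contain all the $t_i$, and hence $q$, which is impossible. By Lemma~\ref{lem:exit}, $A\cup\{x\}\in\cF_{cg}$ if and only if $|A\cap V_i|<b$ for some $i$.

Consider the sets $A\cup\{x\}$ with $|A\cap V_i|=b$ for all $i$. Each of them violates an implication of any given base of $\cF_{cg}$. An implication violated by two of them would be violated by their intersection, which belongs to $\cF_{cg}$. So the number of implications is at least
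\[
\binom{2b}{b}^k\ge\Big(\frac{4^b}{2b+1}\Big)^k=2^{n-o(n)}.\qedhere
\]
\end{proof}

\section{Meet-irreducible sets of the largest convex extension}

By Lemma~\ref{lem:exit}, $\cF_{cg}$ depends on the maximal exits. We show that these can encode satisfiability. The treatment of opposite literals and the time limit in the proof are classical devices for enumeration problems; see \cite{GK,LLR}. We write $\cM$, $\cM_{max}$ and $\cM_{cg}$ for the meet-irreducible sets of $\cF$, $\cF_{max}$ and $\cF_{cg}$.

\begin{theorem}\label{thm:meet}
Unless $\mathrm{P}=\mathrm{NP}$, no output-polynomial algorithm computes $\cM_{cg}$ from $\cM$, even for convex geometries having an acyclic base with one unitary implication.
\end{theorem}
\begin{proof}
Let $\varphi$ be a CNF formula with $s\ge1$ variables and a nonempty set $T$ of clauses. Let $V$ be the set of the $2s$ literals. We say that $A\subseteq V$ \emph{handles} a clause if it contains a literal of that clause or two opposite literals. We call $A$ \emph{full} if it handles every clause. If $\varphi$ is unsatisfiable, the minimal full sets are the $s$ pairs of opposite literals. If $\varphi$ is satisfiable, some minimal full set contains no such pair.

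Let $S=V\cup T\cup\{x,q,f\}$ and $n=|S|$. Define $\cF$ by the acyclic base
\[
x\to q,\qquad ft\to q\quad(t\in T),\qquad\{x\}\cup(V\setminus A)\to t\quad(t\in T,\ A\text{ does not handle }t).
\]
Only the first implication is unitary, because $V$ is full. We will not need to write this base down.

Call the complements of closed sets \emph{open}. The meet-irreducible sets are the complements of the \emph{irreducible} open sets, those that are nonempty and are not unions of smaller open sets. A set $O$ is open in $\cF$ exactly when the following two conditions hold.
\begin{itemize}
\item If $t\in O\cap T$, then $x\in O$ or $O\cap V$ handles $t$.
\item If $q\in O$, then $x\in O$, and $O$ contains $f$ or all of $T$.
\end{itemize}
So the open sets are the unions of sets from the list
\[
\{x\},\ \{f\},\ \{v\},\ \{t,x\},\ \{t,v'\},\ \{t,v,\bar v\},\ \{q,x,f\},\ \{q,x\}\cup T,
\]
where $v\in V$, $t\in T$ and $v'$ is a literal of $t$. Hence $|\cM|=O(n^2)$, and $\cM$ can be computed from $\varphi$ in polynomial time.

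The complement of an exit is an open set $O\ni q$ such that $O\setminus\{x,q\}$ is open. Such a set contains $\{q,x,f\}$, or contains $\{q,x\}\cup T\cup A$ with $A$ full. Conversely, these sets are complements of exits. By \eqref{eq:onestep} and Lemma~\ref{lem:exit}, the open sets of $\cF_{cg}$ are therefore of three kinds:
\begin{enumerate}
\item the open sets of $\cF$;
\item the sets that contain $q$ and $f$ but not $x$;
\item the sets $\{q\}\cup T\cup A$ with $A\subseteq V$ full.
\end{enumerate}
At most $|\cM|$ sets of the first kind are irreducible. A set of the second kind is a union of open sets $\{q,f,p\}$ with $p\ne x$, so fewer than $n$ of them are irreducible.

A set of the third kind is irreducible if and only if $A$ is a minimal full set. Indeed, if $A$ is minimal, no smaller open set contains $q$. If it is not, the set is the union of a smaller set of the third kind and of singletons $\{v\}$. Writing $\mu$ for the number of minimal full sets, we obtain
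\begin{equation}\label{eq:mu}
\mu\le|\cM_{cg}|\le\mu+|\cM|+n.
\end{equation}

Suppose that an output-polynomial algorithm exists. Run it on $\cM$ for the time that its bound allows for $s+|\cM|+n$ output sets. If it has not stopped, then $\mu>s$ and $\varphi$ is satisfiable. If it has stopped, we read the minimal full sets from its output and check whether one of them contains no opposite literals. This decides satisfiability in polynomial time.
\end{proof}

The same construction separates the two largest extensions without any complexity assumption.

\begin{corollary}
For infinitely many $n$, there is a convex geometry on $n$ elements, having an acyclic base with one unitary implication, such that $|\cM|$ and $|\cM_{max}|$ are $O(n^2)$ while $|\cM_{cg}|\ge3^{(n-3)/7}$.
\end{corollary}
\begin{proof}
Let $\varphi$ consist of $k$ clauses of three positive literals each, with no variable repeated. Then $n=7k+3$ and $\mu\ge3^k$, so \eqref{eq:mu} gives the lower bound. By \eqref{eq:onestep}, the open sets of $\cF_{max}$ that are not open in $\cF$ are the sets that contain $q$, omit $x$, and contain $f$ or all of $T$. Each is a union of open sets of the forms $\{q,f,p\}$, $\{q\}\cup T$ and $\{v\}$. Hence $|\cM_{max}|=O(n^2)$.
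\end{proof}

\section{Conclusion}

The results of \cite{EMN} depend on letting the extension leave the class of convex geometries. Within that class, a base of linear size may have to be replaced by exponentially many implications, however the extension is chosen. For the largest convex extension, one unitary implication is enough to make either representation exponential.

Our bounds allow at most a constant fraction of additional points, and Proposition~\ref{prop:upper} shows that the systems of Theorem~\ref{thm:main}(2) cannot give more. We do not know what happens when the number of points is unrestricted.

\begin{question}
Does every standard join-semidistributive closure system on $n$ elements with a base $\Sigma$ have a convex host whose numbers of points and implications are polynomial in $n+|\Sigma|$?
\end{question}

\end{document}
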